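\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,upgreek}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Sparse triangular transports beyond holomorphy:\\ one extra latent variable removes the curse of dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\pi$ be a probability measure on $[-1,1]^\N$ whose positive density has a sparse polynomial expansion with $N$-term error $O(N^{-s})$. We ask whether an equally sparse triangular map pushes the uniform measure forward to $\pi$, as Zech and Marzouk proved for holomorphic densities. In general it does not: for a density that is sparse of every order, polynomial and rational triangular bijections attain no algebraic rate in total variation, in any ordering of the variables. With one additional latent variable, however, polynomial triangular maps attain every rate below $s$, for every such density. On weighted spaces of mixed smoothness $\alpha$ with sufficiently decaying weights, the extra variable improves a logarithmic worst-case error to $N^{-\alpha+o(1)}$, and further variables do not improve this exponent.
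\end{abstract}

\section{Introduction}
This paper concerns sampling from a probability measure $\pi$ on $U=[-1,1]^\N$ by evaluating a polynomial map at a random point with the uniform law $\mu$. Such measures arise in Bayesian inference, as posteriors of the coefficients of an unknown function. The density $f=\mathrm d\pi/\mathrm d\mu$ is often \emph{sparse}: despite having infinitely many variables, it can be approximated by $N$ polynomial terms with an error that decays algebraically in $N$. There are two standard sources of sparsity.
\begin{itemize}
\item \textbf{Holomorphy}: $f(y)=\mathfrak f(\sum_jy_j\psi_j)$, where $\mathfrak f$ is holomorphic on a suitable open subset of a Banach space and $\sum_j\|\psi_j\|^p<\infty$ for some $p<1$. The rate is $\frac1p-1$ \cite{CCS}.
\item \textbf{Mixed smoothness}: $f$ has $\alpha$ derivatives in each variable, and these decay with the index of the variable. This is the usual setting for sparse grids and quasi-Monte Carlo methods \cite{DKS}.
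\end{itemize}

In the first case, Zech and Marzouk \cite{ZM2} proved that the Knothe--Rosenblatt (KR) transport from $\mu$ to $\pi$ is as sparse as the density: rational triangular bijections with $N$ degrees of freedom approximate it at the rate $\frac1p-1$. Their argument shows that the transport inherits holomorphy, and deduces sparsity from this. We ask whether \emph{sparsity itself} passes from the density to the transport.

The answer turns out to depend on a single latent variable. The KR transport evaluates the oscillatory part of $f$ at points that the smooth part has already displaced. The displacement depends on many variables, so an oscillation in one variable becomes a joint oscillation in all of them. We show that this can destroy every algebraic rate. The remedy is to write $\pi$ as a mixture in which different scales of $f$ occur in different components, and to let an extra variable $x_0$ choose the component. The KR transport of the joint law of $x_0$ and the sample is then essentially as sparse as $f$. Thus every positive sparse density is the marginal of a density whose KR transport is sparse.

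Besides \cite{ZM2} and its finite dimensional companion \cite{ZM1}, several works are close to ours. Isotropic smoothness is inherited by the KR map, e.g., \cite{WM}, but yields rates that deteriorate with the dimension. Gottschalk, Partow and Riedlinger \cite[Prop.~4.5]{GPR} show that composition with a diffeomorphism preserves mixed smoothness only if the diffeomorphism acts coordinatewise, up to a permutation. Our counterexample exploits the same effect, although every component of its transport is real analytic. Westermann and Zech \cite{WZ} and Cui, Dolgov and Zahm \cite{CDZ} approximate the density, integrate the approximation to obtain the \emph{inverse} transport, and solve a triangular system of equations for each sample. This retains the approximation rate of the density, including under mixed smoothness \cite{WZ}, but gives no explicit sampling map. Our lower bound does not apply to that approach.

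Auxiliary variables are widely used in normalizing flows \cite{HDC,VFlow}, where they help with topological constraints and conditioning \cite{CCDD,KMR}. Selecting a mixture component with an extra random number is the classical composition method \cite{Dev}. We are not aware of an earlier result in which an auxiliary variable decides whether the curse of dimension occurs.

\subsection{Contributions and outline}
Sec.~\ref{sec:main} fixes the setting and summarizes the results. In Sec.~\ref{sec:lower} we construct the counterexamples. Thm.~\ref{thm:lower} bounds the error of the pushforward measure from below, by a reduction to the sign representation of parity \cite{ABFR}. Sec.~\ref{sec:aug} introduces the augmented density. In Sec.~\ref{sec:conv} we prove that its KR transport can be approximated at every rate below that of $f$ (Thm.~\ref{thm:upper}), and that the resulting exponent is optimal under mixed smoothness (Prop.~\ref{prop:opt}). The proofs are collected in the appendix.

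\section{Main result}\label{sec:main}
Let $U_k=[-1,1]^k$ and $U^+=[-1,1]\times U$, where the additional coordinate has index $0$. These sets carry the product topology, and $\mu$ denotes the uniform probability measure on each of them. Densities are taken w.r.t.\ $\mu$, and $\|\cdot\|$ is the supremum norm. The upright $\uppi$ is the circle constant.

Let $\cF$ be the set of finitely supported multiindices, and set $\PP_\Lambda=\operatorname{span}\{y^\nu:\nu\in\Lambda\}$ and $\PP_{\le\nu}=\PP_{\{\nu':\nu'\le\nu\}}$. A set $\Lambda\subset\cF$ is \emph{downward closed} if $\nu'\le\nu\in\Lambda$ implies $\nu'\in\Lambda$. Unions and Minkowski sums preserve this property. For such $\Lambda$,
\begin{equation}\label{eq:dc}
2^{|\supp\nu|}\le\prod_j(1+\nu_j)\le|\Lambda|\qquad\forall\nu\in\Lambda.
\end{equation}

\begin{definition}\label{def:sparse}
Let $s>0$. A function $f:U\to\mathbb R$ is \emph{$s$-sparse} if $f=\sum_{\nu\in\cF}g_\nu$ with $g_\nu\in\PP_{\le\nu}$, and there are downward closed sets $\Lambda_N$ and a constant $C$ such that
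\[
|\Lambda_N|\le N\qquad\text{and}\qquad\sum_{\nu\notin\Lambda_N}\|g_\nu\|\le CN^{-s}\qquad\forall N\in\N.
\]
\end{definition}

No basis is prescribed. The $g_\nu$ may be Taylor, Legendre or Chebyshev terms, or the increments of a sparse grid. The densities of \cite{ZM2} are $(\frac1p-1)$-sparse by \cite{CCS}. For the second example, let $\alpha\in\N$ and $\beta>1$. Denote by $W^{\alpha,\beta}$ the space of $f:U\to\mathbb R$ whose derivatives $\partial^\nu f$, for $\nu\in\cF$ with $\max_j\nu_j\le\alpha$, are continuous and satisfy $\|\partial^\nu f\|\le C\prod_{j\in\supp\nu}j^{-\beta}$ with $C$ independent of $\nu$.

\begin{lemma}\label{lem:mixed}
Every $f\in W^{\alpha,\beta}$ is $s$-sparse for all $s<\min\{\alpha,\beta-1\}$.
\end{lemma}

A map $T=(T_j)_j$ on $U$ or $U^+$ is a \emph{monotone triangular bijection} if each $T_j$ is a continuous function of $(x_i)_{i\le j}$ and $x_j\mapsto T_j(x)$ is an increasing bijection of $[-1,1]$. For a continuous positive density $f$, the KR transport is the unique such map with $T_\sharp\mu=\pi$; see \cite{BKM} and \cite[Sec.~3]{ZM2}. If $\hat f_j$ is the marginal density of $(y_i)_{i\le j}$, its inverse $S$ is given by
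\begin{equation}\label{eq:S}
S_j(y)=-1+\int_{-1}^{y_j}\frac{\hat f_j(\dots,y_{j-1},t)}{\hat f_{j-1}(\dots,y_{j-1})}\dd t.
\end{equation}

We call $\tilde T$ a \emph{polynomial map with $N$ degrees of freedom} if $\tilde T_j-x_j\in\PP_{\Lambda_j}$ for downward closed, possibly empty, sets with $\sum_j|\Lambda_j|\le N$. As in \cite{ZM2}, identity components cost nothing.

For the lower bound we admit a much larger class. Let $\cR_N$ consist of the maps $U\to U$ that are monotone triangular bijections after some permutation of $\N$, and in which each component is of one of the following types:
\begin{itemize}
\item[(R)] a quotient $P/Q$ with $Q>0$ and $P,Q\in\PP_\Lambda$, where $\Lambda$ is downward closed and $|\Lambda|\le N$;
\item[(P)] a linear combination of $N$ monomials or tensorized Legendre or Chebyshev polynomials, with arbitrary multiindices.
\end{itemize}
The ordering and the index sets may depend on $f$ and $N$, and every component has its own budget $N$. The rational maps of \cite{ZM2} with $N$ degrees of freedom belong to $\cR_{2N^2}$.

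\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] There is a probability density $\frac12\le f\le2$ on $U$ that is $s$-sparse for every $s>0$ and satisfies, for some $c,C>0$,
\[
\inf_{\tilde T\in\cR_N}\TV(\tilde T_\sharp\mu,\pi)\ge c\exp\big(-C(\log\log N)^3\big)\qquad\forall N\ge3.
\]
\item[(ii)] Let $f$ be any positive $s$-sparse probability density, and let $0<s'<s$. For every $N\in\N$ there is a monotone triangular polynomial bijection $\tilde T:U^+\to U^+$ with $N$ degrees of freedom such that $\tilde G=(\tilde T_j)_{j\ge1}:U^+\to U$ satisfies
\[
\operatorname{dist}(\tilde G_\sharp\mu,\pi)\le CN^{-s'}
\]
with $C$ independent of $N$. Here $\operatorname{dist}$ is the total variation or Hellinger distance, the square root of the KL divergence, or a Wasserstein distance $W_q$ for a metric $\sum_jc_j|x_j-y_j|$ with summable $c_j>0$.
\end{enumerate}
\end{theorem}

For the density in (i), the error therefore decays more slowly than every power of $N$ without the extra variable, and faster than every power of $N$ with it.

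\begin{remark}
For holomorphic densities and the uniform reference, (ii) recovers the rate of \cite{ZM2} up to an arbitrarily small loss. The maps in (ii) are polynomial and still bijective, so no denominators are needed.
\end{remark}

\section{Loss of sparsity in the Knothe--Rosenblatt transport}\label{sec:lower}
The counterexamples consist of independent blocks. Let $k$ run through the powers of two that are at least some large $k_0$. Choose integers $2\le A=A_k\le\log_2k$ and set
\[
\varrho=k^A,\qquad\eta=\varrho^{-4},\qquad\omega=\uppi\varrho^5,\qquad\theta=\varrho^{-5A},\qquad\psi(t)=t+\theta\sin(\omega t).
\]
Then $\psi$ is an increasing bijection of $[-1,1]$. Define
\begin{equation}\label{eq:example}
q_k(y_1,\dots,y_k)=\Big(1+\eta\sum_{i<j}\psi(y_i)\psi(y_j)\Big)\prod_{j=1}^k\psi'(y_j),\qquad f(y)=\prod_kq_k(y_k,\dots,y_{2k-1}).
\end{equation}
Each $q_k$ is a symmetric probability density of Farlie--Gumbel--Morgenstern type. It has weak pair correlations and slightly oscillating marginals.

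\begin{lemma}\label{lem:reg}
If $k_0$ is large, $f$ is a probability density with $\frac12\le f\le2$. If $A_k\ge\max\{\alpha,\beta\}+2$ for all but finitely many $k$, then $f\in W^{\alpha,\beta}$.
\end{lemma}

In the transport, the correlations enter the phase of the oscillation. Put
\[
\Theta(x)=\omega x_k+\lambda(x_k)\sum_{j<k}x_j,\qquad\lambda(x_k)=\frac{\uppi\varrho}2(1-x_k^2).
\]

\begin{lemma}\label{lem:shape}
Let $k$ be large and let $T_k$ be the last component of the KR transport of $q_k$. Then $\|\partial_jT_k\|\le4$ for all $j\le k$, and there is a polynomial $p$ of total degree at most $5A$ with
\[
\|T_k-p+\theta\sin\Theta\|\le\theta/100.
\]
\end{lemma}

Shifting any one of $x_1,\dots,x_{k-1}$ by $\uppi/\lambda$ reverses the sign of $\sin\Theta$. On small cubes, $T_k-p$ thus has the sign pattern of the parity of $k-1$ bits. By \eqref{eq:dc}, a downward closed set of size $N$ couples at most $\log_2N$ variables at a time. Resolving this pattern therefore requires $\log N$ to be a power of $k$, whereas for fixed $A$ its amplitude $\theta$ is only polynomially small in $k$.

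\begin{theorem}\label{thm:lower}
Let $f$ be as in \eqref{eq:example}, with $k_0$ large. If $k$ is a block size and $N\le2^{\sqrt k/5}$, then
\[
\TV(\tilde T_\sharp\mu,\pi)\ge2^{-11}k^{-10A_k^2-1}\qquad\forall\tilde T\in\cR_N.
\]
\end{theorem}

The smallest admissible $k$ is $O((\log N)^2)$. The choice $A_k=\log_2k$, together with Lemmas \ref{lem:mixed} and \ref{lem:reg}, proves Thm.~\ref{thm:main}~(i). The constant choice $A=\lceil\max\{\alpha,\beta\}\rceil+2$ gives a density in $W^{\alpha,\beta}$ with
\begin{equation}\label{eq:log}
\inf_{\tilde T\in\cR_N}\TV(\tilde T_\sharp\mu,\pi)\ge c(\log N)^{-20A^2-2}\qquad\forall N\ge3.
\end{equation}
Up to constants, the Hellinger distance and the square root of the KL divergence dominate $\TV$, so they obey the same bounds.

\begin{remark}
For $A_k=\log_2k$ the density lies in every $W^{\alpha,\beta}$. Hence $\|\partial^\nu f\|\le C_{|\nu|}\prod_jb_j^{\nu_j}$ with $b_j=j^{-\beta}$, for any $\beta$. Holomorphic densities with $\|\psi_j\|=b_j$ satisfy bounds of the same form, and only the growth of $C_{|\nu|}$ is different.
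\end{remark}

\section{The augmented density}\label{sec:aug}
Suppose that $f=1+\sum_ih_i$ with polynomials $h_i$ of mean zero. Let $\chi_i$ be probability densities on $[-1,1]$ with disjoint supports. Then
\begin{equation}\label{eq:F}
F(x_0,y)=1+\sum_i\chi_i(x_0)h_i(y)
\end{equation}
has marginals $1$ and $f$, and for each $x_0$ at most one $h_i$ is present. So it suffices to transport to the densities $1+th_i$ separately.

Assume that $h_i$ has $2^\ell$ terms and size $2^{-s\ell}$, and expand its transport in powers of $t$. One hopes that the term of order $r$ has $2^{r\ell}$ coefficients and size $2^{-sr\ell}$, which is again the rate $s$. Two things can go wrong. The term of order $r$ contains derivatives of $h_i$, which may be large, and the displacement of one coordinate feeds into all later ones. The next definition rules out both effects. Its separation into moving and frozen variables resembles a coupling layer \cite{NICE}. Write
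\[
\delta_n(x)=\frac{\sqrt{1-x^2}}n+\frac1{n^2}.
\]

\begin{definition}\label{def:elem}
A polynomial $h$ is \emph{elementary of size $m>0$} if $h=\sum_{j\in\cA}\partial_jH_j$ for a finite set $\cA\subset\N$, where for some $n\in\N$ and numbers $m_j\ge0$ with $\sum_jm_j\le m$:
\begin{enumerate}
\item[(a)] $H_j$ is a polynomial in $y_j$ and in those $y_i$ with $i<j$ and $i\notin\cA$;
\item[(b)] $H_j$ has degree at most $n$ in $y_j$ and vanishes for $y_j=\pm1$;
\item[(c)] $|H_j(y)|\le m_j\delta_n(y_j)$ on $U$.
\end{enumerate}
\end{definition}

For such $h$, the radius of convergence in $t$ is bounded below independently of the degree and of the number of variables.

\begin{proposition}\label{prop:series}
There is an absolute constant $C_1$ with the following property. Let $h$ be elementary of size $m$ and set $R=1/(4C_1m)$. Then $R\|h\|\le\frac14$. For $0\le t<R$, the KR transport $T^t$ of $1+th$ satisfies $T^t_j(x)=x_j$ for $j\notin\cA$ and
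\[
T_j^t(x)=x_j+\sum_{r\ge1}t^rV_{j,r}(x_1,\dots,x_j)\qquad\text{for }j\in\cA.
\]
The $V_{j,r}$ are polynomials that vanish for $x_j=\pm1$, and on $U$
\begin{equation}\label{eq:V}
|V_{j,r}(x)|\le R^{-r}\frac{m_j}m\delta_n(x_j),\qquad|\partial_jV_{j,r}(x)|\le R^{-r}\frac{m_j}m.
\end{equation}
If $H_j\in\PP_{\Gamma^j}$ for downward closed sets $\Gamma^j$ with union $\Gamma^*$, then $V_{j,r}\in\PP_{\Gamma^j+\Gamma^*+\dots+\Gamma^*}$, with $r-1$ copies of $\Gamma^*$.
\end{proposition}

Every sparse polynomial splits into elementary ones at a polylogarithmic cost.

\begin{lemma}\label{lem:split}
Let $\ell\ge2$ be an integer and let $\Gamma$ be downward closed with $|\Gamma|\le2^\ell$. Let $g_\nu\in\PP_{\le\nu}$ satisfy $\sum_{\nu\in\Gamma}\|g_\nu\|\le\sigma$, where $\sigma>0$. Then $\sum_{\nu\in\Gamma}(g_\nu-\int g_\nu\dd\mu)$ is a sum of $2\ell^3$ elementary polynomials of size $C\ell\sigma$, with an absolute constant $C$. In each of them $H_j\in\PP_{\Gamma^j}$, for downward closed sets with $\sum_j|\Gamma^j|\le3\cdot2^\ell$.
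\end{lemma}

We now construct $F$. Let $f$ be a positive $s$-sparse probability density. It is continuous, so $M=\min f\in(0,1]$. Put $\Gamma_\ell=\bigcup_{0\le i<\ell}\Lambda_{2^i}$, so that $|\Gamma_\ell|\le2^\ell$. With $\ell_0\ge2$ to be chosen, set
\[
h_0=\sum_{\nu\in\Gamma_{\ell_0}}\Big(g_\nu-\int g_\nu\dd\mu\Big).
\]
For each $\ell>\ell_0$, apply Lemma \ref{lem:split} on $\Gamma_\ell$ to the terms with $\nu\notin\Gamma_{\ell-1}$, taking $\sigma=C2^{-s\ell}$. Enumerate all resulting elementary polynomials as $h_1,h_2,\dots$. Let $\ell_i$ be the level at which $h_i$ arises and $R_i$ its radius from Prop.~\ref{prop:series}. Then $f=1+\sum_{i\ge0}h_i$ and $\sum_i\|h_i\|<\infty$.

Fix a probability density $\chi_0$ of Gevrey order two that vanishes on an interval $I\subset[-1,1]$ and satisfies $\|\chi_0\|\le1+M/2$. For $i\ge1$, let $\chi_i$ be a normalized affine copy of a fixed nonnegative bump function of Gevrey order two, supported on an interval of length $\ell_i^{-5}$. Then
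\begin{equation}\label{eq:gevrey}
\|\chi_i^{(q)}\|\le(C\ell_i^5)^{q+1}(q!)^2\qquad\forall i,q\ge0.
\end{equation}
The lengths add up to at most $2/\ell_0$. Choose $\ell_0$ so large that the intervals can be placed disjointly in $I$, that $h_0\ge M/2-1$, and that
\begin{equation}\label{eq:ratio}
\vartheta_i:=\|\chi_i\|/R_i\le C\ell_i^62^{-s\ell_i}\le\tfrac12\qquad\forall i\ge1.
\end{equation}
Then $1+th_i\ge M^2/4$ for all $i\ge0$ and $0\le t\le\|\chi_i\|$, and the series \eqref{eq:F} converges uniformly. Hence $F$ is a continuous positive probability density on $U^+$ with marginal $f$ on $U$.

\section{Convergence of the transport and of the pushforward measures}\label{sec:conv}
We measure the error of a map by the two quantities used in \cite[Sec.~5]{ZM2}, combined into
\[
\|u\|_*=\sum_j\big(\|u_j\|+\|\partial_ju_j\|\big).
\]

\begin{theorem}\label{thm:upper}
Let $f$ be a positive $s$-sparse probability density, and let $T:U^+\to U^+$ be the KR transport of the density $F$ from Sec.~\ref{sec:aug}. For every $s'\in(0,s)$ there is a constant $C$ such that the following holds. For each $N\in\N$ there is a monotone triangular polynomial bijection $\tilde T:U^+\to U^+$ with $N$ degrees of freedom and
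\[
\|T-\tilde T\|_*\le CN^{-s'},\qquad\Big\|F-\frac{\mathrm d\tilde T_\sharp\mu}{\mathrm d\mu}\Big\|\le CN^{-s'}.
\]
\end{theorem}

Integrating out $x_0$ shows that the density of $\tilde G_\sharp\mu$ is uniformly within $CN^{-s'}$ of $f\ge M$. The $\chi^2$-divergence is therefore $O(N^{-2s'})$, and it dominates the KL divergence and the squared total variation and Hellinger distances. The coupling $((T_j(x))_{j\ge1},\tilde G(x))$ with $x\sim\mu$ bounds $W_q$. This proves Thm.~\ref{thm:main}~(ii).

For $f\in W^{\alpha,\beta}$ with $\beta\ge\alpha+1$ we obtain every rate below $\alpha$, in contrast to \eqref{eq:log}. This exponent cannot be raised by adding more latent variables, or by giving up triangularity and injectivity. The first marginal already prevents it.

\begin{proposition}\label{prop:opt}
For every $\alpha\in\N$ there are $c>0$ and a probability measure $\pi_1$ on $[-1,1]$ with a positive $C^\alpha$ density such that, for all $N\ge2$,
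\[
\TV(P_\sharp\mu,\pi_1)\ge cN^{-\alpha}(\log N)^{-3\alpha-3}
\]
whenever $P:U\to[-1,1]$ belongs to $\PP_\Lambda$ for a downward closed set with $|\Lambda|\le N$.
\end{proposition}

\begin{remark}
Thm.~\ref{thm:lower} has no analogue in the Wasserstein distance, because there an unimportant coordinate can serve as $x_0$. Choose $K$ so large that $c_K\le N^{-s}$, that $\tilde G_K=x_K$, and that no other component of $\tilde G$ depends on $x_K$. Then $x\mapsto\tilde G(x_K,x)$ is a polynomial bijection of $U$, and it is monotone and triangular when $x_K$ is ordered first. Resampling its $K$th output independently produces the law $\tilde G_\sharp\mu$. Its Wasserstein error is thus at most $CN^{-s'}+2c_K$.
\end{remark}

\section{Conclusions}
Sparsity of a density does not imply sparsity of its KR transport, so the holomorphy in \cite{ZM2} cannot be replaced by the approximation rate that it provides. After adding one latent variable the implication holds, with an arbitrarily small loss in the rate and no further smoothness assumption.

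Our results concern approximation only. We have not studied how to compute the maps from evaluations of $f$, and we do not know whether the endpoint $s'=s$ is attained. The lower bound treats a single explicit triangular map. It does not cover compositions, non-triangular bijections, or rational components with arbitrary index sets.

\appendix
\section{Proofs of Sec.~\ref{sec:main}}
\subsection{Lemma \ref{lem:mixed}}
\begin{proof}
This is the usual sparse grid argument. Let $\Pi_0u=\int u\dd\mu$. For $l\ge1$, let $\Pi_lu$ be the de la Vall\'ee Poussin mean of degree $2^l-1$ of the Chebyshev series of $u$. These operators are uniformly bounded on $C^0([-1,1])$ and converge strongly to the identity. Put $\Delta_0=\Pi_0$ and $\Delta_l=\Pi_l-\Pi_{l-1}$. Jackson's theorem \cite[Ch.~7]{DL} gives
\[
\|\Delta_lu\|\le C2^{-\alpha l}\max_{1\le m\le\alpha}\|u^{(m)}\|\qquad\forall l\ge1.
\]
If $\nu_j=2^{l_j}-1$ for all $j$, let $g_\nu=(\bigotimes_j\Delta_{l_j})f$, and otherwise let $g_\nu=0$. Applying the estimate in one variable after another yields $\|g_\nu\|\le C\prod_{j\in\supp\nu}(Cj^{-\beta}2^{-\alpha l_j})$.

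Let $w_\nu=\prod_{j\in\supp\nu}j(1+\nu_j)$. For $0<r<\min\{\alpha,\beta-1\}$ and $q>1$,
\[
\sum_\nu w_\nu^r\|g_\nu\|\le C\prod_j\Big(1+Cj^{r-\beta}\sum_{l\ge1}2^{(r-\alpha)l}\Big)<\infty,\qquad\sum_\nu w_\nu^{-q}=\prod_j\Big(1+j^{-q}\sum_{m\ge2}m^{-q}\Big)<\infty.
\]
The series $\sum_\nu g_\nu$ equals $f$, since its partial sums $\Pi_L^{\otimes d}\hat f_d$ tend to $\hat f_d$ as $L\to\infty$, and $\hat f_d\to f$ by uniform continuity. The downward closed set $\{\nu:w_\nu\le B\}$ has $O(B^q)$ elements and leaves a tail of size $O(B^{-r})$. Hence $f$ is $(r/q)$-sparse.
\end{proof}

\section{Proofs of Sec.~\ref{sec:lower}}
\subsection{Lemma \ref{lem:reg}}
\begin{proof}
The substitution $z_j=\psi(y_j)$ shows $\int q_k\dd\mu=1$. Since $|\psi'-1|\le\uppi\varrho^{-5}$, we have $\|q_k-1\|\le Ck^2\eta\le Ck^{-6}$. So the product in \eqref{eq:example} converges uniformly, and for large $k_0$ every subproduct lies in $[\frac12,2]$.

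Let $A\ge\max\{\alpha,\beta\}+2$. Then $\|\psi^{(m)}\|\le C\varrho^{-5}$ for $2\le m\le\alpha+1$, with $C=C(\alpha)$. Write
\[
q_k=\prod_l\psi'(y_l)+\eta\sum_{i<j}(\psi\psi')(y_i)(\psi\psi')(y_j)\prod_{l\ne i,j}\psi'(y_l).
\]
If $\max_j\nu_j\le\alpha$ and $|\supp\nu|=m\ge1$, then for large $k$
\[
\|\partial^\nu q_k\|\le2(C\varrho^{-5})^m+Ck^2\eta(C\varrho^{-5})^{\max\{m-2,0\}}\le(C'k\varrho^{-2})^m\le(2k)^{-\beta m}.
\]
All indices in this block are smaller than $2k$. Multiplying over the blocks gives the claim, as the finitely many exceptional blocks are smooth and only affect the constant.
\end{proof}

\subsection{Lemma \ref{lem:shape}}
\begin{proof}
Let $T^0$ be the KR transport of $1+\eta\sum_{i<j}y_iy_j$ on $U_k$, so that $T_k=\psi^{-1}\circ T_k^0$. By \eqref{eq:S}, $y=T^0(x)$ solves
\begin{equation}\label{eq:fgm}
y_j=x_j+\frac\eta2(1-y_j^2)\frac{\sum_{i<j}y_i}{1+\eta\sum_{i<l<j}y_iy_l},\qquad j=1,\dots,k.
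\end{equation}
For complex $y$ with $\max_i|y_i|\le2\varrho$, the denominator differs from $1$ by at most $2k^2\varrho^{-2}\le\frac12$. The second summand is then bounded by $10k/\varrho<1$, and its derivative in $y_j$ by $8k/\varrho^2<1$. We solve \eqref{eq:fgm} successively, by contraction on the discs $|y_j-x_j|\le1$. This extends $T^0$ holomorphically to $\max_j|x_j|\le\varrho$, with $|T_j^0-x_j|\le1$.

Cauchy's estimate gives $|\partial_jT_k^0|\le2$ on $U_k$. Since $\psi'\ge\frac12$, the first claim follows. Also, the homogeneous Taylor term of degree $m$ of $T_k^0-x_k$ at the origin is bounded by $\varrho^{-m}$ on $U_k$. Hence the Taylor polynomial $p$ of $T_k^0$ of degree $5A$ satisfies $\|T_k^0-p\|\le2\theta/\varrho$.

On $U_k$, \eqref{eq:fgm} gives $|y_j-x_j|\le k\eta$. Inserting this into \eqref{eq:fgm} once more,
\[
T_k^0(x)=x_k+\frac\eta2(1-x_k^2)\sum_{j<k}x_j+O(k^3\eta^2),\qquad\text{so that}\qquad\omega T_k^0=\Theta+O(k^3\varrho^{-3}).
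\]
Finally $\psi^{-1}(t)=t-\theta\sin(\omega t)+O(\omega\theta^2)$. All implied constants are absolute, and thus
\[
\|T_k-p+\theta\sin\Theta\|\le C\theta(\varrho^{-1}+k^3\varrho^{-3}+\omega\theta)\le C\theta k^{-2}.\qedhere
\]
\end{proof}

\subsection{Thm.~\ref{thm:lower}}
The following lemma and its proof are due to Aspnes, Beigel, Furst and Rudich \cite{ABFR}.

\begin{lemma}\label{lem:parity}
Let $d\ge64$ and let $u$ be a real polynomial of degree $D\le\sqrt d/4$ in $d$ variables. Then $(-1)^{|\zeta|}u(\zeta)\le0$ for at least a quarter of all $\zeta\in\{0,1\}^d$.
\end{lemma}
\begin{proof}
Let $Z$ be the set of such $\zeta$. Suppose $|Z|<\sum_{i<(d-D)/2}\binom di$. Then some nonzero multilinear polynomial $v$ of degree less than $(d-D)/2$ vanishes on $Z$, and so $\sum_\zeta(-1)^{|\zeta|}u(\zeta)v(\zeta)^2>0$. But this sum is zero because $\deg(uv^2)<d$. As $2^{-d}\binom di\le d^{-1/2}$, we conclude that $2^{-d}|Z|\ge\frac12-(\frac D2+1)d^{-1/2}\ge\frac14$.
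\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Fix $\tilde T\in\cR_N$, and set $\tilde\pi=\tilde T_\sharp\mu$ and $\eps=\TV(\tilde\pi,\pi)$. Let $T$ be the KR transport of $f$ in the ordering of $\tilde T$, and let $S=T^{-1}$ and $\tilde S=\tilde T^{-1}$. The blocks are independent and $q_k$ is symmetric. Hence $T$ acts on the block of size $k$ as the KR transport of $q_k$. We call the variables of this block $x_1,\dots,x_k$, in the induced order, and put $d=k-1$.

\textbf{Step 1.} We show
\begin{equation}\label{eq:stab}
\|\tilde T_k-T_k\|_{L^1(\mu)}\le16k\eps.
\end{equation}
Let $K_j$ and $\tilde K_j$ be the conditional laws of $y_j$, given all earlier variables, under $\pi$ and $\tilde\pi$. Their distribution functions are $(1+S_j)/2$ and $(1+\tilde S_j)/2$. Writing $\pi_<$ and $\tilde\pi_<$ for the laws of the earlier variables, we get
\[
\int|S_j(\tilde T(x))-x_j|\dd\mu=\int|S_j-\tilde S_j|\dd\tilde\pi\le2\,\TV(\tilde\pi_<\otimes K_j,\tilde\pi_<\otimes\tilde K_j)\le4\eps.
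\]
The last step is the triangle inequality through $\pi_<\otimes K_j$. With $z=(S_j(\tilde T(x)))_{j=1}^k$ we have $\tilde T_k(x)=T_k(z)$. So \eqref{eq:stab} follows from $\|\partial_jT_k\|\le4$.

It remains to prove $\|\tilde T_k-T_k\|_{L^1(\mu)}\ge\theta^2/128$, since $\theta^2=k^{-10A^2}$. For $|x_k|\le\frac12$ we have $\lambda\ge\varrho$ and $\uppi/\lambda\le3/\varrho$, and
\begin{equation}\label{eq:sin}
\int_{U_d}\sin^2\Theta\dd\mu(x_1,\dots,x_d)\ge\tfrac12-\tfrac12(2\lambda)^{-d}\ge0.49.
\end{equation}

\textbf{Step 2.} Suppose $\tilde T_k=P/Q$ is of type (R). Let
\[
E=\Big\{x\in U:\ |x_k|\le\tfrac12,\ \ \max_{j\le d}x_j\le1-3/\varrho,\ \ |\sin\Theta(x)|\ge\tfrac12\Big\}.
\]
By \eqref{eq:sin}, $\mu(E)\ge0.16-3k/\varrho\ge\frac18$. For $x\in E$ and $\zeta\in\{0,1\}^d$, obtain $x^\zeta\in U$ by adding $\zeta_j\uppi/\lambda(x_k)$ to $x_j$ for each $j\le d$. Then
\[
\sin\Theta(x^\zeta)=(-1)^{|\zeta|}\sin\Theta(x).
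\]
By \eqref{eq:dc}, each monomial of $P-Qp$ involves at most $\log_2N+5A\le\sqrt d/4$ variables, if $k_0$ is large. So on $\{0,1\}^d$ the function $\zeta\mapsto(P-Qp)(x^\zeta)$ agrees with a polynomial of at most that degree.

Apply Lemma \ref{lem:parity} to this polynomial multiplied by $-\sin\Theta(x)$. Since $Q>0$, for at least a quarter of all $\zeta$ we have $(\tilde T_k-p)\sin\Theta\ge0$ at $x^\zeta$. At these points $|\tilde T_k-T_k|\ge\theta/4$ by Lemma \ref{lem:shape}. For fixed $\zeta$, the shear $x\mapsto x^\zeta$ is a measure preserving injection of $E$ into $U$. Averaging over $\zeta$ gives
\[
\|\tilde T_k-T_k\|_{L^1(\mu)}\ge\int_E2^{-d}\sum_\zeta|\tilde T_k-T_k|(x^\zeta)\dd\mu(x)\ge\frac\theta{128}.
\]

\textbf{Step 3.} Suppose $\tilde T_k$ is of type (P). Fix $x_k\in[-\frac12,\frac12]$ and all variables outside the block. The space $L^2(U_d,\mu)$ is the orthogonal sum of the spaces $X_J$, $J\subseteq\{1,\dots,d\}$, of functions that are odd in $x_j$ for $j\in J$ and even in the other variables. The function $\tilde T_k-p$ lies in a sum of at most $N+k^{5A}$ of them. The projection of $\sin\Theta$ onto $X_J$ is the imaginary part of
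\[
e^{\mathrm i\omega x_k}\prod_{j\in J}\mathrm i\sin(\lambda x_j)\prod_{j\notin J}\cos(\lambda x_j).
\]
Its squared norm is at most $(\frac12+\frac1{4\lambda})^d\le0.6^d$. For large $k_0$ we have $(N+k^{5A})0.6^d\le0.24$. Then \eqref{eq:sin} gives $\|\tilde T_k-p+\theta\sin\Theta\|_{L^2(U_d)}\ge\theta/2$, and so $\|\tilde T_k-T_k\|_{L^2(U_d)}\ge\theta/4$. As $|\tilde T_k-T_k|\le2$, the $L^1(U_d)$ norm is at least $\theta^2/32$. Integrating over the fixed variables yields the lower bound $\theta^2/64$.
\end{proof}

\section{Proofs of Sec.~\ref{sec:aug}}
We use two classical univariate estimates, which go back to Timan and Dzyadyk; see \cite[Ch.~8]{DL}. We prove them in the form needed here.

\begin{lemma}\label{lem:uni}
There is an absolute constant $C_1$ such that for all $n\in\N$:
\begin{enumerate}
\item[(i)] On the space of polynomials vanishing at $\pm1$ there is a linear operator $J_n$ with $\deg J_nv\le\min\{n,\deg v\}$ and $|v-J_nv|\le C_1\|v'\|\delta_n$ on $[-1,1]$.
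\item[(ii)] Let $\deg v\le n$ and $|v|\le\delta_n$ on $[-1,1]$. Then $|v^{(i)}(z)|\le C_1\delta_n(x)^{1-i}$ for $i=0,1,2$, all $x\in[-1,1]$, and all $z\in\mathbb C$ with $|z-x|\le\delta_n(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Convolve $v(\cos\phi)$ with a Jackson kernel. This is an even, nonnegative trigonometric polynomial of degree at most $n$ and integral one, whose first two absolute moments are $O(n^{-1})$ and $O(n^{-2})$. The result is a polynomial in $x=\cos\phi$ of degree at most $\min\{n,\deg v\}$. It differs from $v$ by at most $C\|v'\|\delta_n(x)$, because $|\cos(\phi+t)-\cos\phi|\le|t\sin\phi|+t^2/2$. Now subtract its affine interpolant at $\pm1$, which is $O(\|v'\|n^{-2})$.

(ii) Write $z=(w+w^{-1})/2$ with $|w|=e^{-\tau}\le1$. The function $w^nv(z)/(1+n^{-1}-w^2)$ is holomorphic on the closed unit disc. On the unit circle it is bounded by $2/n$, since $|1+n^{-1}-e^{2\mathrm i\phi}|^2\ge n^{-2}+4\sin^2\phi$. The maximum principle and $|1-w^2|\le2|1-z^2|^{1/2}$ give
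\[
|v(z)|\le\frac2ne^{n\tau}\Big(\frac1n+2|1-z^2|^{1/2}\Big).
\]
Let $z=x+\xi$ with $|\xi|\le2\delta_n(x)$. Then $|1-z^2|\le1-x^2+12\delta_n(x)\le13n^2\delta_n(x)^2$. With $b=1\pm x$,
\[
|1\pm z|\le b\pm\operatorname{Re}\xi+\min\{2|\xi|,|\xi|^2/(2b)\}.
\]
Since $|\xi|\le2\sqrt{2b}/n+2/n^2$, the minimum is at most $13/n^2$, both for $b\ge n^{-2}$ and for $b<n^{-2}$. Thus $\cosh\tau=\frac12(|1+z|+|1-z|)\le1+13/n^2$, which implies $n\tau\le6$. So $|v(z)|\le C\delta_n(x)$ for $|z-x|\le2\delta_n(x)$, and Cauchy's estimates conclude the proof.
\end{proof}

\subsection{Prop.~\ref{prop:series}}
\begin{proof}
Fix $x\in U$. Let $\Omega_x$ be the set of complex sequences $y$ with $y_i=x_i$ for $i\notin\cA$ and $|y_j-x_j|\le\delta_n(x_j)$ for $j\in\cA$. By Def.~\ref{def:elem}~(a), $y_j$ is the only argument of $H_j$ that varies on $\Omega_x$. So Lemma \ref{lem:uni}~(ii) gives
\begin{equation}\label{eq:H}
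|\partial_j^iH_j(y)|\le C_1m_j\delta_n(x_j)^{1-i}\qquad\forall y\in\Omega_x,\ i=0,1,2.
\end{equation}
In particular $\|h\|\le C_1m$.

Each $\partial_iH_i$ has mean zero in its last variable $y_i$. The $j$th marginal density of $1+th$ is therefore $1+t\sum_{i\in\cA,\,i\le j}\partial_iH_i$. By \eqref{eq:S}, $y=T^t(x)$ satisfies $y_j=x_j$ for $j\notin\cA$, and for $j\in\cA$
\begin{equation}\label{eq:fix}
y_j=x_j-\frac{tH_j(y)}{D_j(y)},\qquad D_j(y)=1+t\sum_{i\in\cA,\,i<j}\partial_iH_i(y).
\end{equation}
For complex $|t|\le R$ and $y\in\Omega_x$, \eqref{eq:H} yields
\[
|D_j-1|\le\frac14,\qquad\Big|\frac{tH_j}{D_j}\Big|\le\frac{m_j}{3m}\delta_n(x_j),\qquad\Big|\frac{t\partial_jH_j}{D_j}\Big|\le\frac{m_j}{3m}.
\]
Solving successively by contraction, \eqref{eq:fix} has a unique solution in $\Omega_x$. It satisfies $|y_j-x_j|\le\frac{m_j}{3m}\delta_n(x_j)$, and it is analytic in $(t,x)$ by the implicit function theorem. For real $t$ it equals $T^t(x)$. Indeed, $T^t(x)$ is a solution that depends continuously on $t$ and starts at $x$, so by the last bound it cannot leave $\Omega_x$.

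Differentiating \eqref{eq:fix} gives $\partial y_j/\partial x_j=(1+t\partial_jH_j/D_j)^{-1}$, which differs from $1$ by at most $m_j/(2m)$. Cauchy's estimates in $t$ now prove \eqref{eq:V}. If $x_j=\pm1$, then $y_j=x_j$ solves \eqref{eq:fix} for all $t$, and so $V_{j,r}(x)=0$.

Finally, expand $1/D_j$ in a geometric series and all polynomials in \eqref{eq:fix} around $x$, and compare powers of $t$. Every occurrence of an $H_i$ carries one factor $t$. By induction on $r$, $V_{j,r}$ is a finite linear combination of products of exactly $r$ partial derivatives of the $H_i$, $i\le j$, at least one of which is a derivative of $H_j$. Here derivatives of order zero are allowed. Differentiation preserves each $\PP_{\Gamma^i}$, which gives the last claim.
\end{proof}

\subsection{Lemma \ref{lem:split}}
\begin{proof}
For $\nu\ne0$ put $j(\nu)=\max\supp\nu$. By \eqref{eq:dc}, every $\nu\in\Gamma$ satisfies $|\supp\nu|\le\ell$ and $\nu_j+1\le2^\ell$.

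\textbf{Step 1.} We split according to the last variable. Let $E_j$ integrate out all $y_i$ with $i>j$. Then
\[
g_\nu-\int g_\nu\dd\mu=\sum_{j\in\supp\nu}(E_j-E_{j-1})g_\nu.
\]
Assign the $j$th summand to the multiindex $(\nu_1,\dots,\nu_j,0,\dots)\in\Gamma$. This writes the given polynomial as $\sum_{0\ne\nu\in\Gamma}u_\nu$, where $u_\nu\in\PP_{\le\nu}$ has mean zero in $y_{j(\nu)}$ and $\sum_\nu\|u_\nu\|\le2\ell\sigma$. Let $v_\nu$ be the antiderivative of $u_\nu$ in $y_{j(\nu)}$ that vanishes at $\pm1$.

Let $\Gamma^j$ be the downward closure of $\{\nu+e_j:\nu\in\Gamma,\ j(\nu)=j\}$, so that $v_\nu\in\PP_{\Gamma^{j(\nu)}}$. For each $\nu'\in\Gamma^j$, one of $\nu'+e_j$, $\nu'$, $\nu'-e_j$ belongs to $\Gamma$ and has last index $j$. Hence $\sum_j|\Gamma^j|\le3|\Gamma|$.

\textbf{Step 2.} We separate moving from frozen variables by a random choice, as in color-coding \cite{AYZ}. Form $\cA$ by including each variable that occurs in $\Gamma$ independently with probability $1/\ell$. For $0\ne\nu\in\Gamma$, the event $\cA\cap\supp\nu=\{j(\nu)\}$ has probability at least $\ell^{-1}(1-\ell^{-1})^{\ell-1}\ge1/(e\ell)$. Take $2\ell^2$ independent copies $\cA_a$. The probability that the event fails in all copies for some $\nu$ is at most $2^\ell e^{-2\ell/e}<1$. So we can fix the sets $\cA_a$ and labels $a(\nu)$ such that $\cA_{a(\nu)}\cap\supp\nu=\{j(\nu)\}$ for all $\nu$.

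\textbf{Step 3.} We split according to the frequency in the last variable. Put $J^{(q)}=J_{2^q}$ for $0\le q<\ell$ and $J^{(\ell)}=\mathrm{id}$, and note that $J^{(0)}=0$. For $1\le a\le2\ell^2$, $1\le q\le\ell$ and $j\in\cA_a$ let
\[
H_j^{a,q}=\sum_{\nu:\ a(\nu)=a,\ j(\nu)=j}\big(J^{(q)}-J^{(q-1)}\big)v_\nu\ \in\PP_{\Gamma^j},
\]
with the operators acting in $y_j$. Def.~\ref{def:elem}~(a) holds for $\cA=\cA_a$ by Step 2. By Lemma \ref{lem:uni}~(i) and $\delta_{n/2}\le4\delta_n$, conditions (b) and (c) hold with $n=2^q$ and $m_j=5C_1\sum_{j(\nu)=j}\|u_\nu\|$. The $2\ell^3$ polynomials $\sum_j\partial_jH_j^{a,q}$ are thus elementary of size $10C_1\ell\sigma$, and their sum is $\sum_\nu u_\nu$.
\end{proof}

\section{Proofs of Sec.~\ref{sec:conv}}
\subsection{Thm.~\ref{thm:upper}}
\begin{proof}
For $0\le t\le\|\chi_i\|$, write the KR transport of $1+th_i$ as $x+W_i(t,x)$. Under $F$ the variable $x_0$ is uniform. Since the $\chi_i$ have disjoint supports and $W_i(0,\cdot)=0$,
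\begin{equation}\label{eq:Tsum}
T(x_0,x)=\Big(x_0,\ x+\sum_{i\ge0}W_i(\chi_i(x_0),x)\Big).
\end{equation}
Fix $\gamma>0$ with $(s-\gamma)/(1+\gamma)>s'$. By \eqref{eq:ratio} there is $\ell_*\ge\ell_0$ such that
\[
\vartheta_i\le2^{-(s-\gamma)\ell_i}\qquad\text{and}\qquad3\le2^{\gamma\ell_i}\qquad\text{whenever }\ell_i>\ell_*.
\]
For an integer $L>\ell_*$ put $\eps=2^{-(s-\gamma)L}$ and $\tau=2^{-L^2}$. Constants below do not depend on $L$. Norms of $W_i$ include the supremum over $t\in[0,\|\chi_i\|]$.

\textbf{Step 1.} We approximate each $W_i$ by a triangular polynomial map $\tilde W_i$ whose $j$th component vanishes for $t=0$ and for $x_j=\pm1$.

Only finitely many $i$ have $\ell_i\le\ell_*$. For these, $1+th_i$ is a positive polynomial in finitely many variables, and only finitely many components of $W_i$ are nonzero. By \eqref{eq:S} and the implicit function theorem, they have the form $t(1-x_j^2)w_{i,j}$, with $w_{i,j}$ real analytic in a neighborhood of $[0,\|\chi_i\|]\times U_j$. The Chebyshev series of $w_{i,j}$ converges geometrically in $C^1$. Truncating it at degree $CL^2$ in each variable gives $\|W_i-\tilde W_i\|_*\le C\tau$.

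For $\ell_i>\ell_*$, let $\tilde W_i$ be the series of Prop.~\ref{prop:series} truncated after the order $r_i=\lfloor L/\ell_i\rfloor$. In particular $\tilde W_i=0$ if $\ell_i>L$. By \eqref{eq:V}, $\delta_n\le2$ and $\vartheta_i\le\frac12$,
\[
\|W_i-\tilde W_i\|_*\le6\vartheta_i^{r_i+1}\le6\cdot2^{-(s-\gamma)\max\{L,\ell_i\}}.
\]
Define $\bar T$ by \eqref{eq:Tsum} with $\tilde W_i$ in place of $W_i$. There are $2\ell^3$ indices at level $\ell$, so
\begin{equation}\label{eq:err1}
\|T-\bar T\|_*\le CL^4\eps.
\end{equation}

\textbf{Step 2.} We replace the $\chi_i$ with $\ell_i\le L$ by polynomials. By Jackson's theorem, the error of best approximation of $\chi_i$ with degree $D\ge2q$ is at most $(C/D)^q\|\chi_i^{(q)}\|$, where $C$ is absolute. Take $q=L^2$ and let $D$ be a large multiple of $L^9$. By \eqref{eq:gevrey}, and after an affine adjustment of the values, we obtain polynomials $\tilde\chi_i$ of degree $D$ with
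\[
0\le\tilde\chi_i\le\|\chi_i\|,\qquad\|\chi_i-\tilde\chi_i\|\le C\tau.
\]
Set
\[
\tilde T(x_0,x)=\Big(x_0,\ x+\sum_{i:\,\ell_i\le L}\tilde W_i(\tilde\chi_i(x_0),x)\Big).
\]
For $\ell_i>\ell_*$, \eqref{eq:V} gives $\|\partial_t\tilde W_i\|_*\le C/R_i\le C$, because $R_i\ge2\|\chi_i\|\ge2$. For $\ell_i\le\ell_*$, the map $\tilde W_i$ is within $C\tau$ of the fixed smooth map $W_i$. Therefore
\begin{equation}\label{eq:err2}
\|\bar T-\tilde T\|_*\le CL^4\tau.
\end{equation}
By \eqref{eq:S}, $\partial_jT_j\ge\min F/\max F$. For large $L$, the derivatives $\partial_j\bar T_j$ and $\partial_j\tilde T_j$ are thus bounded below by a positive constant. The $j$th components of both maps fix $x_j=\pm1$. Hence $\bar T$ and $\tilde T$ are monotone triangular bijections of $U^+$.

\textbf{Step 3.} We count degrees of freedom. The indices with $\ell_i\le\ell_*$ contribute at most $CL^C$. Let $\ell_*<\ell_i\le L$. By Prop.~\ref{prop:series}, the $j$th component of $\tilde W_i(\tilde\chi_i(x_0),x)$ has its multiindices in the downward closed set
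\[
\{0,\dots,r_iD\}\times(\Gamma^j+\Gamma^*+\dots+\Gamma^*),
\]
with $r_i-1$ copies of $\Gamma^*$. By Lemma \ref{lem:split}, the cardinalities of these sets sum over $j$ to at most
\[
(r_iD+1)(3\cdot2^{\ell_i})^{r_i}\le CL^{10}2^{(1+\gamma)L}.
\]
Taking unions over $i$, the map $\tilde T$ has at most $CL^C2^{(1+\gamma)L}$ degrees of freedom.

\textbf{Step 4.} We bound the error of the density $\tilde F$ of $\tilde T_\sharp\mu$. For fixed $x_0$, both $T$ and $\tilde T$ move only finitely many coordinates. The change of variables formula gives
\[
F\circ T=\prod_j(\partial_jT_j)^{-1},\qquad\tilde F\circ\tilde T=\prod_j(\partial_j\tilde T_j)^{-1}.
\]
Taking logarithms and using the lower bounds from Step 2, we find $\|F\circ T-\tilde F\circ\tilde T\|\le CL^4\eps$. Since $\tilde T$ is onto, the bound $\|F-\tilde F\|\le CL^4\eps$ follows once we show
\begin{equation}\label{eq:FF}
\|F\circ T-F\circ\tilde T\|\le CL^4\eps.
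\end{equation}
This needs an argument, because $F$ need not be Lipschitz. Fix $(x_0,x)$. If all $\chi_i(x_0)$ vanish, then $F(x_0,\cdot)=1$ and there is nothing to prove. Otherwise $F(x_0,\cdot)=1+th_i$ for one $i$, with $t=\chi_i(x_0)$. If $\ell_i\le\ell_*$, then $h_i$ is one of finitely many fixed polynomials, and \eqref{eq:err1} and \eqref{eq:err2} suffice. If $\ell_i>L$, then $\|th_i\|\le\vartheta_i\le\eps$.

Let $\ell_*<\ell_i\le L$, and write $T(x_0,x)=(x_0,y)$ and $\bar T(x_0,x)=(x_0,\bar y)$. By \eqref{eq:V}, both $y$ and $\bar y$ lie in the set $\Omega_x$ belonging to $h_i$, and $|y_j-\bar y_j|\le2\eps\delta_n(x_j)$. The bound on second derivatives in \eqref{eq:H} gives
\[
t|h_i(y)-h_i(\bar y)|\le2\eps\,tC_1\sum_jm_j\le\eps.
\]
Moreover, $th_i$ is bounded by $\frac14$ and has degree at most $3\cdot2^L$ in each variable. Markov's inequality and \eqref{eq:err2} give $|F\circ\bar T-F\circ\tilde T|\le C4^LL^4\tau\le C\eps$ at $(x_0,x)$. This proves \eqref{eq:FF}.

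\textbf{Step 5.} Given a large $N$, take the largest $L$ for which the count in Step 3 is at most $N$. By the choice of $\gamma$, $L^4\eps\le CN^{-s'}$. The finitely many remaining $N$ are covered by the identity map and a larger constant, since \eqref{eq:err1} implies $\|T-\mathrm{id}\|_*<\infty$.
\end{proof}

\subsection{Prop.~\ref{prop:opt}}
\begin{proof}
We use a standard entropy argument. Choose disjoint intervals of lengths $m^{-2}$, $m\in\N$, in $[-1,1]$. Divide the $m$th into $2^m$ cells of length $w_m=m^{-2}2^{-m}$. Fix a nonzero, compactly supported smooth function of mean zero that is bounded by one, and let $\varphi_{m,i}$ be its affine copy in the $i$th cell. For signs $\sigma_{m,i}$ and a small $c_0>0$, let $\pi_1$ have the density
\[
1+c_0\sum_m\frac{w_m^\alpha}m\sum_{i=1}^{2^m}\sigma_{m,i}\varphi_{m,i}.
\]
It is positive and belongs to $C^\alpha$. Also $\int\varphi_{m,i}\dd\pi_1=\sigma_{m,i}\lambda_m$, where $\lambda_m=c_1w_m^{\alpha+1}/m$ with $c_1>0$.

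Fix a large $m$ and put $z_i(P)=\int\varphi_{m,i}\circ P\dd\mu$. Since the cells are disjoint,
\[
\sum_i|z_i(P)-\sigma_{m,i}\lambda_m|\le2\,\TV(P_\sharp\mu,\pi_1),\qquad\sum_i|z_i(P)-z_i(P')|\le\frac C{w_m}\|P-P'\|.
\]
Let $N\le2^m$. An admissible $P$ involves at most $N$ variables, which we may rename $x_1,\dots,x_N$ without changing $P_\sharp\mu$. Its index set is built from $\{0\}$ by repeatedly adjoining an element $\nu+e_j$, so there are at most $N^{2N}$ possible sets. For each of them, the unit ball of $\PP_\Lambda$ has a $\delta$-net with at most $(3/\delta)^N$ elements. With $\delta=w_m\lambda_m/(8C)$, the union of these nets has at most $e^{C'Nm}$ elements.

Draw the signs $\sigma_{m,i}$ independently and uniformly. For a fixed net element $P'$, Hoeffding's inequality shows that $\sigma_{m,i}z_i(P')\le0$ for at least $2^m/4$ indices, except with probability at most $e^{-2^m/8}$. Take $N=N_m=\lfloor c_22^m/m\rfloor$ with $c_2$ small. Then one choice of signs works for all net elements at once, and we fix it. Every admissible $P$ with $|\Lambda|\le N_m$ now satisfies
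\[
2\,\TV(P_\sharp\mu,\pi_1)\ge\frac{2^m\lambda_m}4-\frac{\lambda_m}8\ge c\,2^{-\alpha m}m^{-2\alpha-3}.
\]
The signs are chosen separately for each $m$. Given $N$, the smallest admissible $m$ with $N_m\ge N$ satisfies $2^m\le CN\log N$, and the claim follows.
\end{proof}

\end{document}
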